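# Forecasting Stochastic Gradient Descent Using Its First Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of stochastic gradient descent (SGD) can be replaced by prediction. Consider $m$ convex $\beta$-smooth losses with a common minimizer and any learning rate up to $1/\beta$. We prove that the first $(m/\varepsilon)^{O(1/\varepsilon^2)}$ random batch choices determine every later iterate up to relative error $\varepsilon$, uniformly in the losses, the dimension and the length of training. For $m\ge\varepsilon^{-4}$, the exponent is optimal up to a factor $\log(1/\varepsilon)$. It follows that, for fixed $m$ and $\varepsilon$, iteration $T$ can be forecast with $O(\sqrt T\log T)$ gradient evaluations. The hidden constant is necessarily exponential in $1/\varepsilon$. It becomes polynomial when the batches are visited in a fixed cyclic order.

**Keywords:** Stochastic Gradient Descent · Predictor-Corrector Methods · Superconcentration · Oracle Complexity

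## 1 Introduction

Training revisits the same batches many times, so it is tempting to infer where the parameters are heading and move them there directly. Nesky and Stout's Predictor-Corrector Gradient Descent (PCGD) does this by extrapolating past iterates, and it nearly halves the number of epochs in their experiments [15]. Their theorem concerns the objective value of a related deterministic scheme. It leaves open the premise of the method: is the future of SGD determined by its past, and can that future be computed more cheaply than by running SGD?

In this work we answer both questions for convex losses with a common minimizer. At learning rate $1/\beta$, the total variance of the gradient noise can be comparable to the squared distance travelled, however late in training that travel happens. Our main theorem shows that almost none of this noise survives. After a burn-in that depends on neither the losses nor the horizon, SGD follows a deterministic iteration. We then give a predictor-corrector method that computes this iteration with a quadratic speedup.

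We also prove that the burn-in must be very long, and that on runs of that length every forecaster needs a constant fraction of the gradients that SGD uses. The obstacle is the random order of the batches, even when the forecaster knows the order in advance. In one setting, forecasting takes $\Omega(T)$ gradients under random sampling and $O(\sqrt T\log^4T)$ under a fixed order.

## 2 Related Work

Parameters have been extrapolated with fitted trends [15], learned predictors [22] and nonlinear averages [20]. Analyses of extrapolation and outer momentum, such as [9, 12], bound the objective value and do not identify the point that training would have reached. Parallel-in-time methods do reproduce that point, but they still evaluate every step [7, 19]. For full-batch descent on a quadratic, a square-root saving follows from polynomial approximation of $x^T$ [18].

Deterministic and diffusion approximations of SGD rely on a small learning rate [11]. Stability and reproducibility bounds add up the perturbations caused by individual steps [1, 8]. In our setting that argument gives mean squared deviation $O(\eta\beta R^2)$, where $\eta$ is the learning rate and $R$ is the initial distance to a minimizer. This is trivial at $\eta=1/\beta$, and it does not improve uniformly after a burn-in. We know of no earlier bound that does, and of no earlier sublinear forecast of SGD on general convex losses at this learning rate.

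Our variance bound is a superconcentration result in the spirit of [5]. Its use of Fourier analysis and random shifts follows the nonembeddability proofs for edit distance [2, 10]. We also use Marton's coupling [13] and the suffix argument of Shamir and Zhang [21]. Cycles of three or more projections have no variational description [4], so an epoch cannot simply be treated as a gradient step. We show that it is angle-bounded, a nonlinear analogue of a property of products of linear projections [3]. This allows an error analysis like that of Nochetto, Savaré and Verdi [16], with an inner solver related to [6]. The lower bound hides random directions as in [14, 23].

## 3 Methodology

Let $L_1,\dots,L_m:\mathbb R^n\to\mathbb R$, with $m\ge2$, be convex with $\beta$-Lipschitz gradients. Assume $h=\eta\beta\in(0,1]$. Training makes the update

$$\theta_t=G_{i_t}(\theta_{t-1}),\qquad G_i(\theta)=\theta-\eta\nabla L_i(\theta). \tag{1}$$

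In *random order* the indices $i_t$ are independent and uniform on $[m]$. In *fixed order* they cycle through $1,\dots,m$. The losses *interpolate within distance $R$* if they have a common minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le R$.

A *forecaster* knows $\theta_0,\eta,\beta,T$ and the order, and outputs an estimate $\hat\theta$ of $\theta_T$. A *query* returns the value and gradient of one loss at one point. Throughout, $0<\varepsilon\le1/2$, and $c,C$ are positive absolute constants that may change from line to line.

We predict blocks of $p$ iterations. For a set of words $W\subseteq[m]^p$, define

$$P=\frac1{|W|}\sum_{w\in W}G_{w_p}\circ\cdots\circ G_{w_1},\qquad A=I-P .$$

For fixed order, $W$ consists of the single word $(1,\dots,m)$. For random order, $W=[m]^p$.

To forecast $P^Jx$, put $\gamma=1+h^2p^2/2$ and $M=\lceil16\gamma/\varepsilon^2\rceil$. If $J\le(1+hp)M$, apply $P$ directly. Otherwise apply it $\lceil hpM\rceil$ times to obtain $x_0$, and cover the remaining blocks by jumps

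$$x_{j+1}+\tau_jAx_{j+1}=x_j. \tag{2}$$

A jump replaces $\tau_j$ blocks. We take a stage of $M$ jumps of length 1, then $M$ of length 2, then $M$ of length 4, and so on. The last jump is shortened to end at block $J$.

A jump of length $\tau$ is computed by predictor-corrector sweeps. Put $\nu=1+\sqrt{hp\tau}$ and $\mu=h/\nu$. For $w\in W$ and $0\le i<p$, store two vectors $a_{w,i}$ and $z_{w,i}$. Both start at the point reached from $x_j$ by the first $i$ steps of $w$. One sweep is

$$\begin{aligned}
y_{w,i}&=a_{w,i}+(z_{w,i}-a_{w,i})/\nu,\\
z^+_{w,i+1}&=z^+_{w,i}-\eta\nabla L_{w_{i+1}}(y_{w,i})-\mu(z^+_{w,i}-z_{w,i}),\\
z^+_{w,0}&=\Big(x_j+\frac{\tau}{|W|}\sum_{w'}z^+_{w',p}\Big)\Big/(1+\tau),\\
a^+_{w,i}&=y_{w,i}+(1-\mu)(z^+_{w,i}-z_{w,i})/\nu .
\end{aligned}\tag{3}$$

The first line predicts the query points, and the next two correct the path. Those two lines can be solved explicitly, since $z^+_{w,p}$ equals $(1-\mu)^pz^+_{w,0}$ plus a known vector. After $C\nu\log(pJ/\varepsilon)$ sweeps we return $z_{w,0}$, which is the same for all $w$.

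## 4 Relationship to Stochastic Gradient Descent

Our main result says that the late batch choices hardly matter, even if nearly all of the motion occurs late.

**Theorem 1.** *Let the losses interpolate within distance $R$, let the order be random, and put*

$$b=\big\lceil(m/\varepsilon)^{C(1+h/\varepsilon^2)}\big\rceil .$$

*Then, for every $T$ and in every dimension,*

$$\mathbb E\,\big\|\theta_T-\mathbb E[\theta_T\mid i_1,\dots,i_b]\big\|^2\le\varepsilon^2R^2 .$$

*More precisely, there is $p\le b$, depending only on $m,h,\varepsilon$, with the following property. If $T\ge b$, $W=[m]^p$, and $s$ is an independent uniform element of $\{0,\dots,p-1\}$, then*

$$\mathbb E\,\big\|\theta_T-P^{\lfloor(T-s)/p\rfloor}\theta_s\big\|^2\le\varepsilon^2R^2. \tag{4}$$

Thus the choices made after step $b$ contribute variance $O\big(R^2\log(m\log b)/\log b\big)$. Interpolation cannot be dropped: for $L_1(\theta)=\theta$ and $L_2(\theta)=-\theta$, SGD is a random walk.

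The deterministic iteration in (4) can be skipped through. This step does not need interpolation.

**Theorem 2.** *Suppose $P$ has a fixed point within distance $R$ of $x$. The method of Section 3 returns a point within $\varepsilon R$ of $P^Jx$ using*

$$O\Big(p|W|\,(1+hp)^{3/2}\,\varepsilon^{-1}\sqrt J\,\log(pJ/\varepsilon)\Big)$$

*queries.*

**Corollary 1.**

*(a) In fixed order, suppose the epoch map has a fixed point within distance $R$ of $\theta_0$. Then $J$ epochs can be forecast to error $\varepsilon R$ at the cost of $O\big((1+hm)^{3/2}\varepsilon^{-1}\sqrt J\log(mJ/\varepsilon)\big)$ epochs.*

*(b) Under the assumptions of Theorem 1, a forecaster attains $\mathbb E\|\hat\theta-\theta_T\|^2\le\varepsilon^2R^2$ with at most*

$$\exp\big((m/\varepsilon)^{C(1+h/\varepsilon^2)}\big)\,\sqrt T\log(2T)$$

*queries.*

Part (a) is the case $p=m$, $|W|=1$. For part (b), use both theorems with accuracy $\varepsilon/2$. Run SGD itself if $T<b$. Otherwise run $s$ steps and forecast from $\theta_s$, which is within $R$ of $\theta^*$. Theorems 1 and 2 are proved in Appendices A and B.

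For fixed $h$ and small $\varepsilon$, the exponent $1/2$ is optimal. If all the losses equal one function with condition number $chT$, a forecast reduces the distance to its minimizer by a constant factor. That requires $\Omega(\sqrt{hT})$ queries [14, 23].

## 5 Lower Bound Results

One construction shows that both the burn-in and the cost of forecasting must depend exponentially on the accuracy.

**Theorem 3.** *Let $h=1$, let $k\ge2$ be an integer, and let $m\ge4k$. Put*

$$q=\lfloor m/(2k)\rfloor,\qquad N=\min\{T,\lfloor q^k/800\rfloor\},$$

*and assume $N\ge Ck\log k$. In each statement below, the losses interpolate within distance $R$ and are chosen before the random order is drawn.*

*(a) For every randomized forecaster making at most $N/400$ queries, there are losses, in sufficiently high dimension, with*

$$\mathbb E\|\hat\theta-\theta_T\|^2\ge\frac{cR^2}{k\log k}.$$

*(b) If $T=N$, there are losses such that, for every $b\le N/1600$,*

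$$\mathbb E\big\|\theta_T-\mathbb E[\theta_T\mid i_1,\dots,i_b]\big\|^2\ge\frac{cR^2}{k\log k}.$$

In the construction, some losses write recent batch choices into a register. The others read the register and move the parameters in a hidden direction that depends on its content. A random order visits many contents, while a query exposes only one direction. The proof is in Appendix C.

### 5.1 Length of the Burn-In

Take $k$ to be a small constant multiple of $1/(\varepsilon^2\log(1/\varepsilon))$. If $m\ge\varepsilon^{-4}$, then $q\ge\sqrt m$, and Theorems 1 and 3(b) give the following.

**Corollary 2.** *For $h=1$, sufficiently small $\varepsilon$ and $m\ge\varepsilon^{-4}$, the least $b$ for which the first conclusion of Theorem 1 always holds satisfies*

$$m^{\,c/(\varepsilon^2\log(1/\varepsilon))}\le b\le m^{\,C/\varepsilon^2}.$$

Theorem 3(a), with $T=N$, gives a lower bound of the same form for the factor multiplying $\sqrt T\log(2T)$ in Corollary 1(b).

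### 5.2 Random Versus Fixed Order

Now take $k=m/4$, so that $q=2$, and compare Theorem 3(a) with Corollary 1(a).

**Corollary 3.** *Let $h=1$, let $T$ be large, and put $m=4\lceil\log_2(800T)\rceil$ and $\varepsilon=c/\sqrt{\log T\log\log T}$. For losses that interpolate within distance $R$, forecasting $\theta_T$ to root mean squared error $\varepsilon R$ takes $\Theta(T)$ queries in random order and $O(\sqrt T\log^4T)$ queries in fixed order.*

Any incomplete final epoch is run directly. The linear lower bound also holds at constant accuracy when $m\le T\le m^d$, with $d$ a fixed integer and $m$ large: take $k=2d+1$.

## 6 Conclusion

On convex interpolating problems, the premise behind PCGD holds asymptotically. The past of SGD determines its future up to a small error, and all but about $\sqrt T$ of its gradients can be skipped. Under random sampling, the worst-case burn-in is too long for this to be practical. Under a fixed order, the saving begins after polynomially many epochs.

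Some gaps remain. The constant in Corollary 1(b) is doubly exponential, while our lower bound is singly exponential. The lower bounds are proved only at $\eta=1/\beta$. We have not treated nonconvex losses, reshuffling between epochs, or forecasting in random order without interpolation.

## Appendix A: Proof of Theorem 1

Write $F_i=\eta L_i$ and $g_i=\nabla F_i$. Every convex $h$-smooth function $F$ satisfies

$$D_F(z,x):=F(z)-F(x)-\langle\nabla F(x),z-x\rangle\ge\frac{\|\nabla F(z)-\nabla F(x)\|^2}{2h}. \tag{5}$$

Hence each $G_i$ is nonexpansive, and so is $P$. Other auxiliary symbols are local to each appendix.

Here we normalize $F_i(\theta^*)=0$ and put $\bar F=\frac1m\sum_iF_i$. Then $\|g_i\|^2\le2hF_i$. By (5) and $h\le1$,

$$\|G_ix-z\|^2\le\|x-z\|^2+2F_i(z)-2F_i(x)+\|g_i(x)\|^2-\|g_i(x)-g_i(z)\|^2 .$$

The last two terms together are at most $\frac12\|g_i(x)\|^2+\|g_i(z)\|^2$. Therefore

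$$\|G_ix-z\|^2\le\|x-z\|^2-F_i(x)+4F_i(z). \tag{6}$$

For $i\ne j$, expanding the square and using convexity similarly gives

$$\begin{aligned}\|G_ix-G_jx'\|^2&\le\|x-x'\|^2+2(F_i+F_j)(x)+2(F_i+F_j)(x')\\&\le\|x-x'\|^2+2m\big(\bar F(x)+\bar F(x')\big).\end{aligned} \tag{7}$$

Fix a point $x_0$ and independent uniform indices $\omega_1,\omega_2,\dots$. Put $x_t=G_{\omega_t}x_{t-1}$ and $e_t=\mathbb E\bar F(x_t)$. Taking $z=x_0$ in (6) yields

$$\|x_t-x_0\|^2+\sum_{u=1}^tF_{\omega_u}(x_{u-1})\le4\sum_{u=1}^tF_{\omega_u}(x_0)\le4tme_0, \tag{8}$$

$$\mathbb E\|x_t-x_0\|^2+\sum_{u<t}e_u\le4te_0. \tag{9}$$

**Lemma 1.** *Let $k\ge1$ be an integer, $0<\delta\le1/2$ and $p\ge(mk/\delta)^{Ck}$. Then*

$$\mathbb E\|x_p-\mathbb Ex_p\|^2\le C(h/k+\delta)\,p\,(e_0+e_p).$$

*Proof.* Choose an orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{m-1}$ of functions on $[m]$ under the uniform measure. For $S=\{t_1<\dots<t_j\}$ and $a\in[m-1]^j$, put $\chi_{S,a}=\prod_l\chi_{a_l}(\omega_{t_l})$ and $\hat x(S,a)=\mathbb E[x_p\chi_{S,a}]$. The variance of $x_p$ is the sum of $\|\hat x(S,a)\|^2$ over nonempty $S\subseteq[p]$ and all $a$. A superscript $(t)$ means that $\omega_t$ has been resampled.

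**Step 1: high degrees.** By Parseval's identity, nonexpansiveness and (9),

$$\sum_{S,a}|S|\,\|\hat x(S,a)\|^2=\frac12\sum_{t=1}^p\mathbb E\|x_p-x_p^{(t)}\|^2\le\sum_{t=1}^p\mathbb E\|g_{\omega_t}(x_{t-1})\|^2\le8hpe_0 .$$

Sets with $|S|>k$ therefore contribute at most $8hpe_0/k$.

**Step 2: inserting extra iterations.** Put $\ell=\lceil\delta p\rceil$, $N=p+2\ell\le3p$ and $\rho=\delta/(2+2\ln p)$. Independently of $\omega$ and of each other, draw:

- $D_0$, uniform on $\{0,\dots,\ell-1\}$;
- $D_1,\dots,D_{p-1}$, with $\Pr(D_t=j)=\rho/j^2$ for $1\le j\le p$ and the remaining mass at zero.

For $t\ge1$ we have $\mathbb ED_t\le\delta/2$ and $\Pr(D_t=0)\ge1/2$. Condition on $\sum_{t=1}^{p-1}D_t\le\delta p$. This event has probability at least $1/2$, so conditioning at most doubles any nonnegative expectation. It leaves $D_0$ uniform and independent.

Define $\sigma(t)=t+D_0+\dots+D_{t-1}$ and $D_p=N-\sigma(p)\in[0,2\ell]$. The subsequence $\omega'=(\omega_{\sigma(1)},\dots,\omega_{\sigma(p)})$ is uniform on $[m]^p$ and independent of $\sigma$.

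Compare the long run $Y=x_N(\omega)$ with the short run $Z=x_p(\omega')$. Shared steps do not increase their distance. At an inserted step, apply (6) with $z$ the current point of the short run. Given $\sigma$, the inserted indices are independent of $\omega'$, so

$$\mathbb E\|Y-Z\|^2\le4\sum_{t=0}^p\mathbb E[D_t]\,e_t\le C\delta p(e_0+e_p). \tag{10}$$

Let $\varphi_{S,a}(\omega)=\mathbb E_\sigma\,\chi_{\sigma(S),a}(\omega)$. Then

$$\hat x(S,a)=\mathbb E[(Z-Y)\chi_{S,a}(\omega')]+\mathbb E[Y\varphi_{S,a}].$$

By Bessel's inequality, the squared norms of the first terms sum to at most (10). It remains to prove

$$\sum_{1\le|S|\le k}\ \sum_a\|\mathbb E[Y\varphi_{S,a}]\|^2\le\delta pe_0. \tag{11}$$

**Step 3: the insertions spread out every gap.** Let $\phi$ be the characteristic function of $D_1$ before conditioning. For $\pi/p\le|u|\le\pi$,

$$1-|\phi(u)|^2\ge\rho\sum_{j\le\pi/|u|}\frac{1-\cos ju}{j^2}\ge\rho\,\frac{2u^2}{\pi^2}\Big\lfloor\frac{\pi}{|u|}\Big\rfloor\ge\frac{\rho|u|}{\pi}.$$

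By Fourier inversion, a sum of $d\le p$ independent copies takes any given value with probability at most $1/p+2/(\rho d)\le3/(\rho d)$.

The gaps of $\sigma(S)$ involve disjoint groups of these variables, and $D_0$ translates the whole set. After conditioning we therefore have, for every $S'$,

$$\Pr(\sigma(S)=S')\le B_S:=\frac2\ell\prod_{l<|S|}\frac{3}{\rho\,(t_{l+1}-t_l)} .$$

These probabilities are the Fourier coefficients of $\varphi=\varphi_{S,a}$. Also $\Pr(t\in\sigma(S))\le k/\ell$ for every $t$. Hence

$$\mathbb E\varphi=0,\qquad\mathbb E\varphi^2\le B_S,\qquad\mathbb E(\varphi-\varphi^{(t)})^2\le2kB_S/\ell. \tag{12}$$

Summing over the first position, the gaps and the labels gives

$$\sum_{1\le|S|\le k}\ \sum_aB_S\le k\big(6m(1+\ln p)^2/\delta\big)^k. \tag{13}$$

**Step 4: each $\varphi$ is almost uncorrelated with $Y$.** Put $B=B_S$, $K=4Nme_0$ and $\zeta=N/\ell^2$. We use hypercontractivity [17, Chapter 10]: a real function $f$ of degree at most $k$ in independent uniform $[m]$-valued variables satisfies $\mathbb Ef^4\le(9m)^k(\mathbb Ef^2)^2$.

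Let $\psi$ be $\varphi$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda=\sqrt B\,\zeta^{-1/12}$. By (8), the variance of $Y$ is at most $K$. Thus

$$\|\operatorname{Cov}(Y,\varphi-\psi)\|^2\le K\,\mathbb E\varphi^4/\Lambda^2\le(9m)^kKB\zeta^{1/6}. \tag{14}$$

Let $\tilde\omega\in[m]^N$ have density $f=1+(\psi-\mathbb E\psi)/(4\Lambda)\in[1/2,3/2]$ with respect to the uniform measure. Then

$$\operatorname{Cov}(Y,\psi)=4\Lambda\big(\mathbb EY(\tilde\omega)-\mathbb EY(\omega)\big).$$

Write $f_t=\mathbb E[f\mid\omega_1,\dots,\omega_t]$. Given its past, the law of $\tilde\omega_t$ is at total variation distance $r_t(\tilde\omega)$ from uniform, where

$$r_t=\frac{\mathbb E\big[|f_t-f_{t-1}|\,\big|\,\omega_{<t}\big]}{2f_{t-1}}\le\frac{\mathbb E\big[|\varphi-\varphi^{(t)}|\,\big|\,\omega_{<t}\big]}{\Lambda}.$$

Put $r=\max_tr_t$. Under the uniform measure, Jensen's inequality, hypercontractivity and (12) give

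$$\mathbb Er^4\le\sum_t\mathbb Er_t^4\le4(9m)^kk^2B^2\zeta/\Lambda^4 .$$

Next put $H=\sum_{t<N}\bar F(x_t)$. By (8),

$$\mathbb E\Big[\sum_{t\le u<N}\bar F(x_u)\,\Big|\,\omega_{\le t}\Big]=\mathbb E\Big[\sum_{t\le u<N}F_{\omega_{u+1}}(x_u)\,\Big|\,\omega_{\le t}\Big]\le K.$$

Expanding the square shows that $\mathbb EH^2\le2K\,\mathbb EH\le2K^2$.

Couple $\omega$ and $\tilde\omega$ one coordinate at a time, so that, given both pasts, they disagree at step $t$ with probability $r_t(\tilde\omega)$. By (7), the Cauchy–Schwarz inequality and $f\le3/2$,

$$\mathbb E\|Y(\omega)-Y(\tilde\omega)\|^2\le2m\,\mathbb E\big[r(\tilde\omega)\,(H(\omega)+H(\tilde\omega))\big]\le CmK(\mathbb Er^4)^{1/4}.$$

Multiplying by $16\Lambda^2$ bounds $\|\operatorname{Cov}(Y,\psi)\|^2$. Together with (14), this gives

$$\|\mathbb E[Y\varphi]\|^2\le Cmk(9m)^kKB\zeta^{1/6}.$$

Now sum using (13), $K\le12pme_0$ and $\zeta\le3/(\delta^2p)$. The left side of (11) is at most

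$$\big(m(1+\ln p)/\delta\big)^{C_1k}\,p^{-1/6}\cdot pe_0$$

for an absolute constant $C_1\ge1$. Since $(1+\ln p)^{C_1k}\le(12C_1k)^{C_1k}p^{1/12}$, the assumed lower bound on $p$ implies (11). ∎

*Proof of Theorem 1.* Put $\bar e_t=\mathbb E\bar F(\theta_t)$. Taking $z=\theta^*$ in (6) gives $\sum_t\bar e_t\le R^2$.

Fix $s$ and put $J=\lfloor(T-s)/p\rfloor$. Given the past, the end of a block has mean $P\theta$, where $\theta$ is its starting point. Since $P$ is nonexpansive, the mean squared error grows in each block by at most the expected conditional variance. Lemma 1 therefore yields

$$\mathbb E\|\theta_{s+Jp}-P^J\theta_s\|^2\le C(h/k+\delta)\,p\sum_{j\ge0}\bar e_{s+jp}.$$

The average of the right side over $s$ is at most $C(h/k+\delta)R^2$.

It remains to bound the incomplete last block. Let $\Sigma_u=\sum_{T-u\le t<T}\bar e_t$. Applying (9) from time $T-u$ gives $\Sigma_u\le4u(\Sigma_u-\Sigma_{u-1})$. Hence

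$$\Sigma_p\le R^2\prod_{u=p+1}^T\Big(1-\frac1{4u}\Big)\le R^2\Big(\frac{p+1}{T+1}\Big)^{1/4}.$$

The remainder $u=T-s-Jp$ is uniform on $\{0,\dots,p-1\}$. By (9) again,

$$\mathbb E\|\theta_T-\theta_{T-u}\|^2\le\frac1p\sum_{u<p}4u\,\bar e_{T-u}\le4\Sigma_p .$$

Choose $k=\lceil Ch/\varepsilon^2\rceil$, $\delta=c\varepsilon^2$ and the smallest $p$ allowed by Lemma 1. For $T\ge2p\delta^{-4}$ we have $\Sigma_p\le\delta R^2$, and (4) follows. This threshold is at most $b$ when the constant in $b$ is large enough.

Some fixed value of $s$ also satisfies (4), and the resulting prediction depends only on $i_1,\dots,i_b$. Conditional expectation minimizes mean squared error, which proves the first assertion for $T\ge b$. For $T<b$ its left side is zero. ∎

## Appendix B: Proof of Theorem 2

**Lemma 2.** *For all $x,y,z$,*

$$\|Ax-Az\|^2+hp\|Px-Pz\|^2\le hp\|x-z\|^2, \tag{15}$$

$$\langle Ax-Ay,y-z\rangle+\tfrac12\|Ax-Ay\|^2\le\gamma\langle Ax-Az,x-z\rangle. \tag{16}$$

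*Proof.* By Jensen's inequality it suffices to treat one word. Relabel its losses $F_0,\dots,F_{p-1}$, and let $x_i,y_i,z_i$ be the three trajectories. Put

$$u_i=g_i(x_i)-g_i(y_i),\qquad v_i=g_i(y_i)-g_i(z_i),\qquad d_i=u_i+v_i,\qquad S_i=\sum_{j<i}d_j .$$

By (5), $\|x_{i+1}-z_{i+1}\|^2\le\|x_i-z_i\|^2-\|d_i\|^2/h$. Since $S_p=Ax-Az$, it follows that

$$\sum_i\|d_i\|^2\le h\big(\|x-z\|^2-\|Px-Pz\|^2\big)\le2h\langle S_p,x-z\rangle. \tag{17}$$

The first inequality and $\|S_p\|^2\le p\sum_i\|d_i\|^2$ prove (15).

We have $Ax-Ay=\sum_iu_i$ and $y-z=y_i-z_i+S_i-\sum_{j<i}u_j$. The left side of (16) therefore equals

$$\sum_i\Big(\langle u_i,y_i-z_i\rangle+\tfrac12\|u_i\|^2+\langle d_i-v_i,S_i\rangle\Big).$$

The three-point identity and (5) give

$$\begin{aligned}\langle u_i,y_i-z_i\rangle&=D_{F_i}(z_i,x_i)-D_{F_i}(y_i,x_i)-D_{F_i}(z_i,y_i)\\&\le\langle d_i,x_i-z_i\rangle-\tfrac12\|u_i\|^2-\tfrac1{2h}\|v_i\|^2 .\end{aligned}$$

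Now use $x_i-z_i+S_i=x-z$ and $-\langle v_i,S_i\rangle-\|v_i\|^2/(2h)\le h\|S_i\|^2/2$. The left side of (16) is at most

$$\langle S_p,x-z\rangle+\frac h2\sum_{i<p}\|S_i\|^2\le\langle S_p,x-z\rangle+\frac{hp^2}{4}\sum_i\|d_i\|^2 .$$

Inequality (17) finishes the proof. ∎

Equation (2) says that $x_{j+1}$ is the fixed point of the contraction $x\mapsto(x_j+\tau Px)/(1+\tau)$, so it has a unique solution. Because $A$ is monotone, the map $x_j\mapsto x_{j+1}$ is firmly nonexpansive. It fixes every fixed point of $P$.

**Lemma 3.** *After $K$ sweeps of (3),*

$$\|z_{w,0}-x_{j+1}\|^2\le16p^2\tau\nu\,(1-1/\nu)^K\|x_j-x_{j+1}\|^2 .$$

*Proof.* Let $z^*_{w,i}$ be the trajectory of word $w$ started at $x_{j+1}$. Measure all vectors at position $(w,i)$ relative to $z^*_{w,i}$. At that position put $\phi(v)=D_{F_{w_{i+1}}}(z^*_{w,i}+v,z^*_{w,i})$, $u=\nabla\phi(y)$ and $\Delta=z^+-z$.

The next corrected point is $z^+_{\rm next}=z^+-u-\mu\Delta$, so

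$$\begin{aligned}\tfrac12\|z^+\|^2-\tfrac12\|z^+_{\rm next}\|^2={}&\langle u,z\rangle+(1-\mu)\langle u,\Delta\rangle-\tfrac12\|u\|^2\\&+\tfrac\mu2\big(\|z^+\|^2-\|z\|^2+(1-\mu)\|\Delta\|^2\big).\end{aligned}$$

Since $z=y+(\nu-1)(y-a)$, convexity and (5) give

$$\langle u,z\rangle\ge\nu\phi(y)-(\nu-1)\phi(a)+\tfrac12\|u\|^2 .$$

Smoothness gives

$$\nu\phi(a^+)\le\nu\phi(y)+(1-\mu)\langle u,\Delta\rangle+\tfrac\mu2(1-\mu)^2\|\Delta\|^2 .$$

Combining the three displays,

$$\tfrac12\big(\|z^+_{\rm next}\|^2-\|z^+\|^2\big)+\nu\phi(a^+)+\tfrac\mu2\|z^+\|^2\le(\nu-1)\phi(a)+\tfrac\mu2\|z\|^2. \tag{18}$$

Put $\lambda=(\tau/(1+\tau))^{2/p}\ge1/4$ and $\kappa=1/(p\tau)$, so that $\kappa\le1/\lambda-1$. For each word,

$$\sum_{i<p}\lambda^{i+1}\big(\|z^+_{i+1}\|^2-\|z^+_i\|^2\big)\ge\lambda^p\|z^+_p\|^2-\|z^+_0\|^2+\kappa\sum_{i<p}\lambda^{i+1}\|z^+_i\|^2 .$$

By the third line of (3) and Jensen's inequality, $\lambda^p\|z^+_p\|^2-\|z^+_0\|^2$ has nonnegative average over $w$. Define

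$$V=\frac1{|W|}\sum_{w}\sum_{i<p}\lambda^{i+1}\Big(\nu\phi_{w,i}(a_{w,i})+\frac{\mu+\kappa}2\|z_{w,i}\|^2\Big).$$

Our choice of $\nu$ ensures $\mu\le(\nu-1)\kappa$. Summing (18) with these weights therefore gives $V^+\le(1-1/\nu)V$.

Initially $V\le2p\nu\|x_j-x_{j+1}\|^2$, by nonexpansiveness. At all times, $V$ is at least $1/(8p\tau)$ times the squared error at position 0. ∎

*Proof of Theorem 2.* If $J\le(1+hp)M$, direct iteration is exact, and $J\le\sqrt{(1+hp)MJ}$ is within the stated cost. Assume that $J$ is larger, and suppose first that the jumps are exact.

Write $a_j=Ax_j$. Along the iteration of $P$, the norm of $A$ is nonincreasing. By (15), applied with a fixed point, its squares sum to at most $hpR^2$. The initial phase thus ensures $\|a_0\|^2\le R^2/M$. Firm nonexpansiveness gives $\sum_j\|x_{j+1}-x_j\|^2\le R^2$, and monotonicity gives $\|a_{j+1}\|\le\|a_j\|$.

Let $y_t=P^tx_0$, and let $\hat x_t$ interpolate the jumps linearly. During jump $j$ we have $\hat x_{t+1}=\hat x_t-a_{j+1}$, and $\hat x_t$ is a convex combination of $x_j$ and $x_{j+1}$. Apply (16) with $x=x_{j+1}$ and $y=y_t$, once for $z=x_j$ and once for $z=x_{j+1}$. This yields

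$$\begin{aligned}\|y_{t+1}-\hat x_{t+1}\|^2-\|y_t-\hat x_t\|^2&=2\langle a_{j+1}-Ay_t,y_t-\hat x_t\rangle+\|a_{j+1}-Ay_t\|^2\\&\le2\gamma\tau_j\langle a_j-a_{j+1},a_{j+1}\rangle\\&\le\gamma\tau_j\big(\|a_j\|^2-\|a_{j+1}\|^2\big).\end{aligned}$$

After summation by parts, the final squared error is at most

$$\gamma\Big(\|a_0\|^2+\sum_{j\ge1}(\tau_j^2-\tau_{j-1}^2)\|a_j\|^2\Big).$$

A term of the sum can be positive only at the start of a stage. There it is at most $3\tau_{j-1}^2\|a_j\|^2$, which is at most $3/M$ times the sum of $\|x_{i+1}-x_i\|^2$ over the preceding stage. The squared error is therefore at most $4\gamma R^2/M\le\varepsilon^2R^2/4$.

By Lemma 3, the prescribed sweeps compute each jump with error at most $\varepsilon/(4J)$ times its displacement. Exact jumps are nonexpansive, so these errors add. Inductively, every computed point is within $2R$ of the fixed point, and so each displacement is at most $2R$. The additional error is at most $\varepsilon R/2$.

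The stage lengths are powers of two not exceeding $1+J/M$. Summing the resulting geometric series, the sweeps and initial applications of $P$ number $O\big(\sqrt{(1+hp)MJ}\log(pJ/\varepsilon)\big)$. Each costs $p|W|$ queries. ∎

## Appendix C: Proof of Theorem 3

**The losses.** By scaling, take $\eta=\beta=R=1$. Write $\theta=(s,y,x)$, where $s\in\mathbb R$, $y=(y_1,\dots,y_k)$ consists of $k$ slots in $\mathbb R^q$, and $x\in\mathbb R^{n'}$. Start at $\theta_0=(1,0,0)$. Choose orthonormal vectors $u_w\in\mathbb R^{n'}$ indexed by $w\in[q]^k$, and set

$$\Lambda=\lceil4k\ln(4k)\rceil,\quad r^2=\frac1{2N},\quad\delta=\frac r4,\quad\kappa=\frac\delta\Lambda,\quad\alpha^2=\frac{\kappa\delta}4=\frac1{128\Lambda N}.$$

We may assume $\Lambda+1\le N/1600$.

For each slot $j$ and symbol $a\in[q]$, one loss is a *writer*. It is half the squared distance to the subspace $\{y_j=rs\,\mathbf e_a\}$, where $\mathbf e_a$ is a coordinate vector. Its gradient step sets

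$$s'=\frac{s+ry_{j,a}}{1+r^2},\qquad y_j'=rs'\mathbf e_a. \tag{19}$$

The other $m-kq$ losses are copies of one *reader*. Define

$$\psi_0=\kappa\sum_j\max\{\delta,\|y_j\|_1\},\qquad\psi_w=\kappa\sum_jy_{j,w_j}+\alpha^2-\alpha\langle u_w,x\rangle .$$

Let $\psi=\max\{\psi_0,\max_w\psi_w\}$ when $\|x\|\le1$, and $\psi=+\infty$ otherwise. The reader is the Moreau envelope $\min_{\theta'}\{\psi(\theta')+\frac12\|\theta-\theta'\|^2\}$. Its gradient step is the proximal map of $\psi$.

All the losses are convex, 1-smooth and minimized at the origin. Each iteration reads with probability at least $1/2$, and writes any given slot with probability at least $1/(4k)$. We will use

$$\psi_w-\psi_0=\alpha^2-\alpha\langle u_w,x\rangle-\kappa d_w(y), \tag{20}$$

where $d_w(y)=\sum_j\big(\max\{\delta,\|y_j\|_1\}-y_{j,w_j}\big)$ has nonnegative summands.

**The trajectory.** The proximal map without the constraint is nonexpansive and fixes the origin. Hence $\|\theta_t\|\le1$, and the constraint does not affect training.

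Write $x_w=\langle u_w,x\rangle$. At a reading step, $\theta-\theta'$ is a convex combination of subgradients of the pieces active at $\theta'$. Thus $x'=x+\alpha\sum_w\lambda_wu_w$, with $\lambda_w\ge0$ and $\sum_w\lambda_w\le1$. If $\lambda_w>0$, then (20) gives $x'_w\le\alpha$ and $d_w(y')\le\delta/4$, so $y'_{j,w_j}>0$ for all $j$. It follows that every entry of $y$ moves toward zero by at most $\kappa$, without crossing zero.

Together with (19), this proves the following by induction.

- Each slot is a nonnegative multiple of the coordinate vector last written to it.
- Each $x_w$ is nondecreasing, lies in $[0,\alpha]$, and changes only when $w$ is the word of last-written symbols.
- After $t$ steps, $\sum_wx_w\le\alpha t$.
- During the first $N$ steps, $s\ge(1+r^2)^{-N}\ge1/2$.

The coefficients $x_w$ depend on the order but not on the choice of the orthonormal vectors.

Call $t\in\{\Lambda,\dots,N-1\}$ *good* if every slot was written during steps $t-\Lambda+1,\dots,t$ and step $t+1$ reads. At a good time with current word $w$, every $y_{j,w_j}$ is at least $r/2-(\Lambda-1)\kappa=\delta+\kappa$.

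The next step then subtracts $\kappa$ from these entries and sets $x_w=\alpha$. Indeed, at this candidate point both $\psi_0$ and $\psi_w$ are active, and all other pieces are smaller by (20). The two active pieces have a common subgradient in $y$, and their $x$-components are $0$ and $-\alpha u_w$. The displacement $\theta-\theta'$ is a convex combination of these subgradients, so the candidate is the proximal point.

**Many different words are read.** Let $V$ count the good times, and let $U$ count the distinct words at good times. Since $ke^{-\Lambda/(4k)}\le1/4$, we have $\mathbb EV\ge3N/16$.

Condition on the history through step $t+1$, where $t$ is good. When exactly $j$ distinct slots have since been rewritten, the word is unchanged with probability $q^{-j}$. For $j<k$, the expected time spent in this situation is at most $4k/(k-j)\le4(j+1)$. The expected number of later times up to $N$ with the same word is therefore at most

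$$\sum_{j\ge0}4(j+1)2^{-j}+Nq^{-k}\le17 .$$

If $X$ counts ordered pairs of good times with equal words, including equal times, then $\mathbb EX\le35\,\mathbb EV$. The Cauchy–Schwarz inequality gives $V^2\le UX$ and then $(\mathbb EV)^2\le\mathbb EU\,\mathbb EX$. Thus

$$\mathbb EU\ge N/200. \tag{21}$$

At time $T$, at least $U$ of the coefficients $x_w$ equal $\alpha$.

**Proof of (a).** Draw the orthonormal family $(u_w)$ uniformly at random, independently of the order. Consider a modified oracle. On a reader query $(s,y,x)$, it reveals $u_w$ for the word with $w_j=\arg\max_ay_{j,a}$, breaking ties by a fixed rule. It then answers using only $\psi_0$, the revealed pieces and the constraint.

Let $(s,y',x')$ be the proximal point used in this answer. We have $\|x'\|\le1$ and $\|y'-y\|_\infty\le\kappa$. If $d_w(y')\le\delta/3$, then $y'_{j,w_j}\ge2\delta/3$ for every $j$, while all other entries have magnitude at most $\delta/3$. Since $2\kappa<\delta/3$, such a word must be the one just revealed.

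Every unrevealed word therefore has $d_w(y')>\delta/3$. By (20), its piece lies below $\psi_0$ at the proximal point unless $|\langle u_w,x'\rangle|>\alpha/3$. If there is no such exception, restoring the missing pieces changes neither the proximal point nor the envelope value.

In the modified interaction, condition on the order, the forecaster's random bits and the revealed vectors. The unrevealed vectors are then a uniform orthonormal family in the orthogonal complement of the revealed ones. By Chebyshev's inequality, with $Q\le N/400$ queries, the true and modified interactions differ with probability at most

$$\frac{9Qq^k}{\alpha^2(n'-q^k)}.$$

This tends to zero as $n'\to\infty$.

Under the same conditioning, the modified output is fixed and each unrevealed vector has mean zero. At most $Q$ words are revealed, so its mean squared error is at least

$$\mathbb E\sum_{w\text{ unrevealed}}x_w^2\ge\alpha^2(\mathbb EU-Q)\ge\frac{\alpha^2N}{400}=\frac1{51200\Lambda}.$$

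We may project the output onto the unit ball. This cannot increase the error and bounds its square by 4. For large $n'$, half of the displayed bound therefore holds in the true interaction. Some fixed family $(u_w)$ attains this average, which proves (a).

**Proof of (b).** Here $T=N$. Let $\tau$ be the first time by which every slot has been written after step $b$. The coupon collector bound gives $\mathbb E[\tau\mid i_1,\dots,i_b]\le b+\Lambda$.

Condition on $i_1,\dots,i_b$. Let $\pi_w$ be the probability that word $w$ appears before time $\tau$, so that $\sum_w\pi_w\le b+\Lambda$. Given also which slots are written at which times, the word at each time $t\ge\tau$ is uniform. The conditional mean $\bar x_w$ of the final coefficient $x_w$ thus satisfies

$$\bar x_w\le\alpha(\pi_w+Nq^{-k}).$$

Using $\bar x_w\le\alpha$ and $\sum_w\bar x_w\le\alpha N$, we obtain

$$\sum_w\bar x_w^2\le\alpha^2\big(b+\Lambda+N^2q^{-k}\big)\le\frac{\alpha^2N}{400}.$$

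By (21), $\mathbb E\sum_wx_w^2\ge\alpha^2N/200$. The expected conditional variance is therefore at least $\alpha^2N/400\ge c/(k\log k)$. ∎
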